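# How Much of an Ensemble Can Be Distilled?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging networks that differ only in their random seeds improves test accuracy, and knowledge distillation moves part of this gain into a single network. We determine how large that part can be for a two-layer convolutional network with cubic ReLU activation, on a $k$-class multi-view task with a difficulty parameter $N$ and no label noise.

Up to logarithmic factors, training on hard labels stays near chance until it has $kN$ examples. An ensemble of $K$ networks needs exactly $kN/K$ examples. Standard distillation on the same training set keeps this whole gain for $K$ up to $k$. Beyond that point no student can follow: every gradient-flow run needs $N$ inputs, whatever its teacher, loss, polynomial width, initialization scale, weight decay or stopping time.

Thus *a training set can carry as many ensemble members as there are classes, and no more*. We also show that $N$ unlabeled inputs suffice to transfer the entire ensemble.

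## 1 Introduction

Ensembling and knowledge distillation [7] extract more accuracy from a fixed data set. One trains several networks from different seeds, averages their outputs, and trains one network to match the average. In data-limited language modeling, ensembles outperform the extrapolated limit of ever larger, well-regularized single models [8]. The student, however, usually keeps only part of the gain. Stanton et al. [18] observe that its accuracy levels off after a few members while the ensemble keeps improving.

On the theory side, Allen-Zhu and Li [1] explain these effects through *multi-view* data. A class has several useful features, the random seed decides which one a network learns, and soft labels reveal the features that the student missed. Their model has two views per class, and a single network already has accuracy $1-o(1)$. A student trained with a modified, one-sided distillation update recovers everything the ensemble knows. That analysis shows that dark knowledge exists, but does not measure it.

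Other work studies how quickly a student approaches a given teacher [2, 5, 14, 21], variance reduction under noisy labels [12, 20], or limits caused by a narrow student [17]. For random features, an ensemble does not beat one tuned model of the same total size [16]. To our knowledge, no earlier result gives matching bounds for the following question.

> **Our question:** How much data is an ensemble of $K$ seeds worth, and how much of that value can *any* choice of teacher and loss put into one network on the same inputs?

### 1.1 Our Results at a High Level

The table lists the number of inputs needed for good test accuracy. Below the lower bounds, accuracy is $o(1)$. At the upper bounds, it is $1-o(1)$.

| Method | Inputs | Theorems |
|---|---|---|
| One network, hard labels, fully tuned | $\widetilde\Omega(kN)$ | 1 |
| Ensemble of $K$ networks, $\mathrm{polylog}\,N\le K\le N$ | $\widetilde\Theta(kN/K)$ | 1, 2 |
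| Distillation on the training set, same range of $K$ | $\widetilde O(kN/\min\{K,k\})$ | 3 |
| One network, best possible teacher and loss | $\widetilde\Theta(N)$ | 3, 4 |

For example, let $k=\sqrt N$. Hard labels need at least $N^{3/2}$ examples, the best student needs $N$, and a large ensemble needs only $\sqrt N$. Three conclusions follow.

- (Dark knowledge has polynomial value.) It saves a factor $\widetilde\Omega(k)$ in data over tuned hard-label training, although the teachers saw no additional data.
- (Ordinary distillation is optimal.) No other loss or teacher, and no number of self-distillation rounds, saves more than further logarithmic factors.
- (Large ensembles cannot be distilled on their training set.) The ensemble can be almost perfect while every student has accuracy $o(1)$, even though the student's architecture can represent the ensemble exactly.

The capacity bound behind the last conclusion holds for arbitrary data (Theorem 5).

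## 2 Our Methodology and Intuition

### 2.1 Counting Views

In our task, a training example shows many views of its class prominently. A test example shows any particular view of its class with probability about $1/N$. A classifier therefore needs about $N$ views per class.

**How one network learns.** The weight on a feature explodes when its accumulated gradient approaches a threshold set by the initialization. Each input can hold only a few features at their thresholds. Hard labels push logit $i$ up only on the $n/k$ examples of class $i$, so the network learns about $n/k$ views per class.

**How the ensemble helps.** Different seeds select different views from the same example. Together, $K$ seeds collect about $Kn/k$ views per class.

**How distillation works.** Views of class $i$ also occur faintly in examples of other classes. The soft labels therefore give $n$ linear measurements of logit $i$. Gradient flow solves the resulting compressed sensing problem whenever $Kn/k\lesssim n$.

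**Why it stops.** Even arbitrary targets can push logit $i$ on only $n$ inputs. They can therefore teach only about $n$ views per class.

### 2.2 Significance of Our Technique

The view lottery is due to [1], and randomly weighted sparse selection goes back at least to [11]. The closed form for the dynamics and its weighted $\ell_1$ bias are known for deep diagonal networks [4, 19]. Minimizers of $\ell_1$-regularized objectives are known to need only about $n$ features [15]. Our recovery proof adapts the unique-neighbor argument of [3]. The ideas that soft labels can identify a teacher, and that more classes make them more informative, appear in [2, 13].

Our main new step is a lower bound that covers every trajectory produced by every gradient signal. It controls *test accuracy* at all initialization scales, including the kernel regime, where the network is not sparse. We then show that the unmodified pipeline of ensembling and distillation attains this bound.

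## 3 Problem Setup

Let $N$ be sufficiently large, $\ell=\ln N$, and $\ell^{60}\le k\le N$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ell$. "W.h.p." means with probability $1-O(1/N)$ over the inputs and initializations. We have not optimized any exponent.

### 3.1 Data Distribution and Notations

There are $d=kV+D$ features, given by an orthonormal basis $v_1,\dots,v_d$. Class $i$ owns a set $\mathcal V_i$ of $V$ *views*. The remaining $D$ features form the *background* $\mathcal V_0$. Set

$$V=N^{12},\quad D=N^{80},\quad L=N^2,\quad \rho=\ell^{-6},\quad \Gamma=\ell^{-12},\quad p=\ell^{-25}/N,\quad p_0=N^{-10}.$$

**Definition 3.1** (data distribution $\mathcal D$). Draw $y\in[k]$ uniformly, and generate feature strengths $x\in\mathbb R^d$ as follows.

1. *Faint features.* Independently, give each view of class $y$ strength $\rho$ with probability $1/N$, each other view strength $\Gamma$ with probability $p$, and each background feature strength $\Gamma$ with probability $p_0$. All other strengths are $0$.
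2. *Prominent features.* Choose uniform $L$-subsets $S\subset\mathcal V_y$ and $B\subset\mathcal V_0$, and reset their strengths to $1$.

The input consists of the patches $x_j^{1/3}v_j$ for $j\in[d]$. We identify it with $x$.

The label is a deterministic function of the input. As in [1], an example contains strong and weak views of its own class, weak views of other classes, and irrelevant features that allow memorization. We write $x_a,y_a,S_a,B_a$ for the $a$-th input. Accuracy is the probability that the correct logit is strictly the largest.

### 3.2 Learner Network

The learner has $m$ filters $w_{i,r}\in\mathbb R^d$ per class. With $w_{irj}=\langle w_{i,r},v_j\rangle$,

$$F_i(x)=\sum_{r\in[m]}\sum_{j\in[d]}\big([\langle w_{i,r},x_j^{1/3}v_j\rangle]^+\big)^3=\langle\beta_i,x\rangle,\qquad \beta_{ij}=\sum_{r\in[m]}([w_{irj}]^+)^3 .$$

This is the architecture of [1] with $q=3$, keeping only the polynomial piece of its activation. We initialize $w_{irj}=\sigma g_{irj}$, where the $g_{irj}$ are independent standard Gaussians and $\sigma>0$.

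**Definition 3.2** (run). A *run* on inputs $x_1,\dots,x_n$ is a solution, over any finite time interval, of

$$\dot w_{i,r}=\sum_{a\in[n]}\gamma_{ia}(t)\,\nabla_{w_{i,r}}F_i(x_a)-\omega(t)\,w_{i,r},$$

where $\gamma_{ia}$ and $\omega$ are arbitrary integrable real functions. It is a *hard-label run* if $\gamma_{ia}\le0$ whenever $i\ne y_a$.

Gradient flow on any loss that depends on the network's outputs at these inputs is a run. The definition allows any learning-rate schedule, weight-decay schedule and example weighting. The functions $\gamma$ and $\omega$, and the scale $\sigma$, may depend on the data, on $\mathcal D$ and on $g$. Hard-label runs include cross-entropy, focal, hinge and one-vs-all logistic losses. Since $F\ge0$, they also include the square loss on one-hot labels.

**Standard training.** Our upper bounds use plain gradient flow with $\ell^2\le m\le N$, $\sigma=N^{-40}$ and $\omega=0$, for time $T=N^{80}$.

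## 4 Main Theorems and Explanations

In our lower bounds, a single high-probability event covers all runs simultaneously.

**Theorem 1** (hard labels). *Draw $n\le kN$ examples from $\mathcal D$.*

*(a) For every width $m\le N^{\ell}$, w.h.p. every hard-label run has accuracy at most $2/k+3\ell^3n/(kN)$.*

*(b) For all $K,m\le N$, w.h.p. the following holds. Every average of $K$ independently initialized hard-label runs that share $\sigma$, $\omega$ and the stopping time has accuracy at most $2/k+3\ell^3Kn/(kN)$.*

**Theorem 2** (ensemble). *Let $\ell^{14}\le K\le N$ and $n=\lceil\ell^{13}kN/K\rceil$. Apply standard training with the average cross-entropy loss to $K$ independently initialized networks on the same $n$ examples. W.h.p. every member has perfect training accuracy, and their average $\bar F$ has test error at most $N^{-4}$.*

Each seed is thus worth as much as another data set. When $K\ge\ell^{17}$, every member of this almost perfect ensemble has accuracy $o(1)$, by Theorem 1(a).

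### 4.1 Knowledge Distillation for Ensemble

We use the loss of [7] at temperature $\tau$ on $n'$ inputs:

$$\mathcal L=\frac1{n'}\sum_{a\in[n']}\mathrm{KL}\Big(\mathrm{softmax}\big(\bar F(x_a)/\tau\big)\,\Big\|\,\mathrm{softmax}\big(F(x_a)/\tau\big)\Big).\tag{4.1}$$

**Theorem 3** (distillation). *In the setting of Theorem 2, let $\max\{n,\ell^{50}N\}\le n'\le kN$. Use the $n$ training inputs together with $n'-n$ fresh unlabeled inputs. Apply standard training with loss (4.1) and $\tau=\ell^{12}$ to a freshly initialized network. W.h.p. it has test error at most $N^{-4}$.*

*If $K\le k/\ell^{37}$, one can take $n'=n$, so no new input is needed.*

Taking $K=\lfloor k/\ell^{37}\rfloor$ gives an accurate single network from $\widetilde O(N)$ training examples. Taking $K=N$ gives one from $\widetilde O(k)$ labels and $\widetilde O(N)$ unlabeled inputs.

### 4.2 The Limit of Every Distillation Method

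**Theorem 4** (distillation barrier). *Draw $n\le N$ inputs from $\mathcal D$. For every width $m\le N^\ell$, w.h.p. every run on these inputs has accuracy at most $2/k+3\ell^3n/N$.*

The theorem applies even to a teacher who knows the distribution and the student's initialization. It also covers any number of self-distillation rounds, since the last network is produced by one run. Combining Theorems 2–4 answers our question.

**Corollary** (the training set carries $\widetilde\Theta(k)$ members). *In the setting of Theorem 2, w.h.p.:*

- *if $K\le k/\ell^{37}$, distillation on the training set reaches test error at most $N^{-4}$;*
- *if $K\ge k\ell^{18}$, every run of a width-$m$ student on the training set has accuracy at most $2/k+6\ell^{16}k/K=o(1)$, for any fixed $m\le N^\ell$.*

The underlying limit on learned features does not depend on our distribution.

**Theorem 5** (arbitrary data). *Fix any $k,d,n\ge1$, any inputs $x_1,\dots,x_n\in\mathbb R^d_{\ge0}$ and any $\xi\in(0,1)$. Let $m\ge6\ln(3kd/\xi)$, $R=\sqrt{2\ln(3kdm/\xi)}$ and $\sigma(t)=\sigma e^{-\int_0^t\omega}$. With probability at least $1-\xi$ over $g$, in every run and at every time, each logit $i$ has fewer than $2n$ features $j$ with*

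$$\beta_{ij}>m\,\big(24kd^2nR^3/\xi\big)^3\,\sigma(t)^3 .$$

So, from a polynomially small initialization and with $\omega\ge0$, no loss can make a student copy a logit that puts non-negligible weight on $2n$ features.

## 5 Discussion

In this model, what limits distillation is the number of inputs on which each logit receives a training signal. The theory predicts that the student saturates as the ensemble grows, that saturation comes later with more classes, and that unlabeled inputs remove it. The first two predictions agree qualitatively with [18] and [13]. Remark D.2 shows that label smoothing, under standard training, teaches no views. This agrees with the experiments of [9].

Our setting has limits. Patches are exact multiples of orthogonal features, so the network is equivalent to a deep diagonal linear network. The theorems are therefore not formal generalizations of those in [1]. The lower bounds use the cubic activation and continuous time. They do not cover large steps, momentum, adaptive optimizers or data augmentation.

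# Appendix: Complete Proofs

We use the following Chernoff bounds. A sum of independent $[0,1]$ variables with mean $\mu$ exceeds $2\mu+\ell^2$ with probability at most $e^{-\ell^2/3}$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$. These bounds allow union bounds over $\mathrm{poly}(N)$ events, which we take without further comment.

## A The View Lottery

**Lemma A.1** (closed form). *For any run, on any inputs, define*

$$\lambda_{ia}=3\int_0^t\sigma(t')\gamma_{ia}(t')\,dt',\qquad z_{ij}=\sum_a\lambda_{ia}x_{aj}.$$

*If $g_{irj}\le0$, then $w_{irj}\le0$ at all times. Otherwise $g_{irj}z_{ij}<1$ and*

$$w_{irj}=\frac{\sigma(t)\,g_{irj}}{1-g_{irj}z_{ij}}.\tag{A.1}$$

*Proof.* The coordinate $w=w_{irj}$ satisfies $\dot w=3([w]^+)^2\sum_a\gamma_{ia}x_{aj}-\omega w$. The right side is $w$ times an integrable function, so $w$ keeps its sign. If $w>0$, then $\frac{d}{dt}(\sigma(t)/w)=-\dot z_{ij}$. Hence $\sigma(t)/w=1/g_{irj}-z_{ij}$, and this quantity is positive. ∎

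**Lemma A.2** (data). *For $n\le kN$ inputs from $\mathcal D$, w.h.p.:*

*(a) The sets $S_a,B_a$ are pairwise disjoint, and the features of $B_a$ occur in no other input.*

*(b) Each class has at most $2N$ inputs. If $n/k\ge\ell^3$, it has between $n/(2k)$ and $2n/k$.*

*(c) Each feature is faint in at most $2\ell^2$ inputs of any one class. If $n\le N$, or if the feature is in the background, it is faint in at most $2\ell^2$ inputs in total. Each view has strength $\Gamma$ in at most $2np+\ell^2\le k$ inputs.*

*(d) At least $D/2$ background features occur in no input. For each $a$, at least $Dp_0/2$ background features are faint in input $a$ and occur nowhere else.*

*Proof.* Part (a) fails with probability at most $n^2(L^2/V+L^2/D+Lp_0)=O(N^{-4})$. The other parts are Chernoff bounds. ∎

Define

$$G_{ij}=\max_r[g_{irj}]^+,\qquad u_{ia}=\max_{j\in B_a}G_{ij}.$$

The *candidates* of input $a$ for logit $i$, and their union over class $i$, are

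$$C_{ia}=\{j\in S_a\cup B_a:G_{ij}\ge u_{ia}-1/\ell\},\qquad J_i=\bigcup_{a:\,y_a=i}C_{ia}.$$

These sets depend only on the labels, the prominent sets and the initialization. In particular, they are independent of the choices in step 1 of Definition 3.1.

**Lemma A.3** (few candidates). *For $m\le N^\ell$, w.h.p. $G_{ij}\le2\ell$, $u_{ia}\ge1$ and $|C_{ia}|\le\ell^3$ for all $i,j,a$. If $m\ge\ell^2$, then also $G_{ij}\ge1$ for all $i,j$.*

*Proof.* Let $Q(t)=\Pr[G_{ij}>t]=1-\Phi(t)^m$ for $t\ge0$. We have $Q(2\ell)\le e^{-\ell^2}$ and $1-Q(1)\le e^{-m/6}$. This gives both bounds on $G_{ij}$.

The Gaussian hazard rate at $t\ge0$ is at most $t+1$. The map $v\mapsto1-(1-v)^m$ is concave and vanishes at $0$. Together these give

$$Q(t)\le e^3\,Q(t+1/\ell)\qquad(0\le t\le2\ell).\tag{A.2}$$

Choose $t\in[1,2\ell]$ with $Q(t)=\ell^2/L$. Then $u_{ia}>t$ except with probability $e^{-\ell^2}$. By (A.2), the number of $j\in S_a\cup B_a$ with $G_{ij}\ge t-1/\ell$ has mean at most $2e^3\ell^2$. It is at most $\ell^3$ by Chernoff. ∎

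From now on we work on these events. A feature $j\in B_a$ has $z_{ij}=\lambda_{ia}$. Lemma A.1 therefore shows that every run satisfies

$$\lambda_{ia}\le1/u_{ia}\le1.\tag{A.3}$$

Put $\delta=\ell^{-3}$. Call a pair $(i,j)$ *cold* if $G_{ij}z_{ij}\le1-\delta$. By (A.1), a cold pair has

$$\beta_{ij}\le8\ell^{12}m\,\sigma(t)^3.\tag{A.4}$$

**Lemma A.4** (only candidates are learned). *Let $\lambda\in\mathbb R^{k\times n}$ satisfy (A.3), and put $z_{ij}=\sum_a\lambda_{ia}x_{aj}$.*

*(a) If $n\le N$, then $(i,j)$ is cold unless $j\in\bigcup_aC_{ia}$.*

*(b) If $\lambda_{ia}\le0$ whenever $i\ne y_a$, then $(i,j)$ is cold unless $j\in J_i$.*

*Proof.* In both cases, Lemma A.2(c) shows that faint occurrences contribute at most $2\ell^2\rho=2\ell^{-4}$ to $z_{ij}$. If $j$ is nowhere prominent, this gives $G_{ij}z_{ij}\le4\ell^{-3}$. The same holds in case (b) if $j$ is prominent in an input with $y_a\ne i$.

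Otherwise $j$ is prominent in exactly one input $a$, and $j\notin C_{ia}$. Then

$$G_{ij}z_{ij}\le\frac{u_{ia}-1/\ell}{u_{ia}}+4\ell^{-3}\le1-\frac1{2\ell^2}+4\ell^{-3}\le1-\delta.\qquad∎$$

## B Lower Bounds

Cold weights need not be small, because $\sigma$ and $m$ are arbitrary. The next lemma shows that the background always overwhelms them.

Rescaling all logits does not change accuracy. We therefore divide $\beta$ by $\sigma(t)^3$, and use the sum of the members in Theorem 1(b). Let $H$ be the set of views lying in some $C_{ia}$ for Theorem 4. For Theorem 1, let it be the set of views lying in some $J_i$ of some member. By Lemma A.4, views outside $H$ are cold for every logit of every member. Moreover,

$$|H|\le kn\ell^3\ \text{ in Theorem 4},\qquad |H|\le Kn\ell^3\ \text{ in Theorem 1},\tag{B.1}$$

where $K=1$ in part (a).

**Lemma B.1** (the background dominates). *W.h.p., for all runs under consideration and all $i\ne i'$, there is $Z>0$ such that $b=\beta_i-\beta_{i'}$ satisfies:*

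*(a) $|b_j|\le N^{11}Z$ for every view $j\notin H$;*

*(b) $|b_j|\ge Z/\ell^{14}$ for at least $Dp_0/2$ background features $j$.*

*Proof.* For a background feature absent from all inputs, $b_j$ is a sum of $Km$ independent copies of $([g]^+)^3-([g']^+)^3$. Its second moment is $\Theta(Km)$ and its fourth moment is $O(K^2m^2)$. By Paley–Zygmund and Chernoff, w.h.p.

$$\Omega(D)\text{ absent features have }|b_j|=\Omega(\sqrt{Km}).\tag{B.2}$$

This event does not depend on the run. In Theorem 1(b), take $Z=1$. Then (a) follows from (A.4), and (b) follows from (B.2).

Now consider a single run. Put $\bar g=\min\{[g]^+,2\ell\}$ and

$$f(g,z)=\Big(\frac{\bar g}{\max\{1-\bar gz,\delta\}}\Big)^3,\qquad \mu(z)=\mathbb E_{g\sim\mathcal N(0,1)}f(g,z).$$

For cold pairs, $\beta_{ij}=\sum_rf(g_{irj},z_{ij})$. The function $f$ is nondecreasing in $g$ and takes values in $[0,8\ell^{12}]$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] says that the empirical distribution function of $m$ independent samples is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2m\epsilon^2}$. Taking $\epsilon=\ell/\sqrt m$ gives, w.h.p. for all $i,j$ and all real $z$,

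$$\Big|\sum_rf(g_{irj},z)-m\mu(z)\Big|\le8\ell^{13}\sqrt m.\tag{B.3}$$

Define

$$M=m\max_a|\mu(\Gamma\lambda_{ia})-\mu(\Gamma\lambda_{i'a})|,\qquad Z=\sqrt m+M.$$

*Proof of (b).* If $M\le32\ell^{13}\sqrt m$, use (B.2). Otherwise, use the features of Lemma A.2(d) that occur only in the maximizing input. They are cold, so (B.3) gives $|b_j|\ge M/2\ge Z/4$.

*Proof of (a).* We have $\partial_zf=3\bar g^4(1-\bar gz)^{-4}$ where $1-\bar gz>\delta$, and $\partial_zf=0$ where $1-\bar gz<\delta$. For $z\le0$, the ratio $\bar g/(1-\bar gz)$ lies between $\min\{\bar g,1\}/(1+|z|)$ and $\max\{\bar g,1\}/(1+|z|)$. Hence

$$\mu'(z)\le\frac{O(\ell^{12})}{(1+[-z]^+)^4}\ \text{ for all }z,\qquad \mu'(z)\ge\frac{\Omega(1)}{(1+[-z]^+)^4}\ \text{ for }z\le\Gamma.$$

Change $\lambda_i$ into $\lambda_{i'}$ one coordinate at a time. Step $a$ matters only if $x_{aj}\ge\Gamma$. It changes $\mu(z_{ij})$ by the integral of $x_{aj}\,\mu'(\zeta+x_{aj}v)$ over $v$ between $\lambda_{ia}$ and $\lambda_{i'a}$, where $\zeta$ collects the other coordinates.

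By (A.3), $\zeta\le n$ and $v\le1$. Thus

$$1+[-\Gamma v]^+\le(1+n)\big(1+[-\zeta-x_{aj}v]^+\big),$$

and so $\mu'(\zeta+x_{aj}v)\le O(\ell^{12}n^4)\,\mu'(\Gamma v)$. Integrating and summing over $a$ gives

$$m\,|\mu(z_{ij})-\mu(z_{i'j})|\le O(\ell^{12}n^5/\Gamma)\,M.$$

Since $n\le N^2$, this and (B.3) prove (a). ∎

**Proof of Theorems 1 and 4.** Generate a test example in two stages. First draw $x^0$, independently of $y$: every view has strength $\Gamma$ with probability $p$, and the background is drawn as in $\mathcal D$. Then redraw the coordinates in $\mathcal V_y$ according to Definition 3.1 to obtain $x$.

Since $p+1/N+L/V\le3/N$, both $x$ and $x^0$ vanish on $H\cap\mathcal V_y$ except with probability $3|H|/(kN)$, averaged over $y$. When they do, Lemma B.1(a) gives, for each $b=\beta_y-\beta_{i'}$,

$$|\langle b,x-x^0\rangle|\le VN^{11}Z=N^{23}Z.$$

We next show that $|\langle b,x^0\rangle|$ is almost always larger than this. Write each faint background indicator as the product of a Bernoulli$(2p_0)$ variable and a fair bit. Condition on everything except the fair bits. Except with probability $e^{-N}$, at least $Dp_0^2/4=N^{60}/4$ of the bits have coefficient at least $\Gamma Z/\ell^{14}\ge Z/N$ in absolute value.

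Erdős's Littlewood–Offord bound [6] states that a combination of $t$ fair bits, with coefficients at least $h$ in absolute value, lies in any given half-open interval of length $h$ with probability at most $t^{-1/2}$. Covering $[-N^{23}Z,N^{23}Z]$ by $3N^{24}$ intervals of length $Z/N$ gives

$$\Pr\big[|\langle b,x^0\rangle|\le N^{23}Z\big]\le7N^{-6}.$$

Outside these exceptional events, if $x$ is classified correctly, then $y$ is the strictly largest logit at $x^0$. This has probability at most $1/k$, because $x^0$ is independent of $y$. The accuracy is therefore at most $1/k+3|H|/(kN)+7N^{-5}$. Now apply (B.1). ∎

**Proof of Theorem 5.** With probability at least $1-2\xi/3$, all $G_{ij}$ lie in $[1,R]$. Put $c_{ij}=1/G_{ij}$ and $\theta=\xi/(24kd^2nR^3)$. If $\beta_{ij}>m(\sigma(t)/\theta)^3$, then some $w_{irj}$ exceeds $\sigma(t)/\theta$. By (A.1), $0<c_{ij}-z_{ij}<\theta$.

Fix $i$ and a set $J$ of $2n$ features. Among the columns $(x_{aj})_a$ with $j\in J$, choose a basis $I$ of their span that has maximum volume. Then $|I|\le n$. By Cramer's rule, every other column $j$ is a combination of the basis columns with coefficients $|\alpha_{jj'}|\le1$. The $z_{ij}$ satisfy the same linear relations in every run. So if all features of $J$ exceed the threshold, then

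$$\Big|c_{ij}-\sum_{j'\in I}\alpha_{jj'}c_{ij'}\Big|\le(n+1)\theta\qquad\text{for all }j\in J\setminus I.$$

The density of $G_{ij}$ at $t>0$ is at most $(t+1)\,m(1-\Phi(t))\Phi(t)^{m-1}\le t+1$. Hence $c_{ij}$ has density at most $2R^3$ on $[1/R,1]$. Condition on $(c_{ij'})_{j'\in I}$. The displayed inequalities hold, with all $c_{ij}\in[1/R,1]$, with probability at most $(8nR^3\theta)^n$. A union bound over the at most $kd^{2n}$ choices of $(i,J)$ gives at most $\xi/3$. ∎

## C Ensemble: Proof of Theorem 2

Put $s=n/k$, so $\ell^{13}\le s\le N$. Gradient flow on a nonnegative loss exists for all time. Each member is a hard-label run with

$$\gamma_{ia}=\big(\mathbb 1_{i=y_a}-\pi_i(x_a)\big)/n,\qquad \pi=\mathrm{softmax}(F).$$

By (A.4), the cold weights of any logit sum to at most $\varepsilon=N^{-38}$. All other weights of logit $i$ lie in $J_i$, and $|J_i|\le2s\ell^3$.

The set $J_i$ is independent of the faint features. So w.h.p. each input outside class $i$ contains at most $2\ell^2$ features of $J_i$, all at strength $\Gamma$. Each input of class $i$ contains at most $\ell^3$ of them prominently and at most $5\ell^3$ faintly. These counts also hold for the unlabeled inputs of Theorem 3. Steps 1–3 concern a single member.

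**Step 1: all weights stay below $\ell^8$.** Until some weight reaches $\ell^8$, every wrong logit on the training set lies in $[0,\,2\ell^{10}\Gamma+\varepsilon]\subset[0,1/2]$.

Suppose $\beta_{ij}\ge\ell^8/2$ during this period. Every input of class $i$ containing $j$ then has $F_i\ge\rho\ell^8/2=\ell^2/2$, and hence $1-\pi_i\le2ke^{-\ell^2/2}$. Other inputs only decrease $\beta_{ij}$. Therefore

$$\dot\beta_{ij}\le18k\,e^{-\ell^2/2}\beta_{ij}^{4/3}.$$

At this rate $\beta_{ij}$ cannot climb from $\ell^8/2$ to $\ell^8$ in time $T$. The claim follows. By the counts above, all logits on these inputs are at most $\ell^{12}$.

Since wrong logits stay in $[0,1/2]$, we have $\pi_i\le2(1-\pi_{y_a})/(k-1)$ for $i\ne y_a$. Integrating and using (A.3) gives $\lambda_{ia}\ge-4/k$. Lemma A.2(c) then yields

$$z_{y_aj}\ge\lambda_{y_aa}-4\Gamma\qquad(j\in S_a).\tag{C.1}$$

**Step 2: the training set is fitted.** By (A.3),

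$$\sum_a\int_0^T\big(1-\pi_{y_a}(x_a)\big)\,dt\le\frac{n^2}{3\sigma}\le N^{44}.$$

At some time, the sum of the $n$ cross-entropy losses is therefore at most $2N^{-36}$. The loss never increases. At time $T$, every training example has $\pi_{y_a}>1/2$, and so $F_{y_a}(x_a)\ge\ln(k-1)\ge2$.

**Step 3: views receive substantial weight.** Call an input $a$ of class $i$ *lucky* if $\max_{j\in S_a}G_{ij}\ge u_{ia}+1/\ell$. Choose $t$ with $Q(t)=1/L$. Then $\Pr[u_{ia}\le t]\ge1/4$. By (A.2), the maximum over $S_a$ exceeds $t+1/\ell$ with probability $\Omega(1)$. These events are independent across disjoint feature sets, so w.h.p. every class has $\Omega(s)$ lucky inputs.

For a lucky input, (C.1) and Lemma A.1 give $\lambda_{ia}\le1/(u_{ia}+1/\ell)+4\Gamma$. Thus

$$u_{ia}\lambda_{ia}\le1-\frac1{3\ell^2}+8\ell\Gamma\le1-\delta,$$

so all of $B_a$ is cold for logit $i$. Step 2 now implies $\sum_{j\in J_i\cap\mathcal V_i}\beta_{ij}x_{aj}\ge1$. The strengths of any view sum to at most $1+2\ell^2\rho\le2$ over its own class. Summing over lucky inputs gives

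$$\sum_{j\in J_i\cap\mathcal V_i}\beta_{ij}=\Omega(s).\tag{C.2}$$

**Step 4: members choose different views.** By symmetry within $S_a$, a given view is a candidate of a given member with probability at most $\mathbb E|C_{ia}|/L\le2\ell^3/L$. The members are independent given the data, and $K\le N$. So w.h.p. each view of class $i$ lies in $J_i$ for at most $2\ell^2$ members.

Let $\hat\beta_i$ be the average of the members' weight vectors, each restricted to that member's $J_i$. It is within $\varepsilon$ in $\ell_1$ norm of the ensemble's weights $\bar\beta_i$. Let $W_i$ be the union of the members' sets $J_i\cap\mathcal V_i$. Then

$$|W_i|\le4\ell^{16}N,\qquad \max_{j\in W_i}\hat\beta_{ij}\le\frac{2\ell^{10}}K,\qquad \sum_{j\in W_i}\hat\beta_{ij}=\Omega(s).\tag{C.3}$$

**Step 5: test error.** A test input avoids every $B_a$ except with probability $2N^{-6}$.

For a wrong class $i$, we have $|W_i|p\le1$. So the input contains at most $2\ell^2$ views of $W_i$, except with probability $e^{-\Omega(\ell^2)}$. This gives

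$$\bar F_i\le2\ell^2\Gamma\cdot\frac{2\ell^{10}}K+\varepsilon\le\frac5K.$$

The correct logit is at least a sum of independent terms, one for each view in $W_y$. Each term is at most $2\rho\ell^{10}/K$, and the mean of the sum is $\Omega(\rho\ell^{13}/K)$. By Chernoff, $\bar F_y=\Omega(\ell^7/K)$ except with probability $e^{-\Omega(\ell^3)}$.

Hence the ensemble has margin at least $1/N$ with probability at least $1-N^{-5}$. ∎

## D Knowledge Distillation: Proof of Theorem 3

In this section, $a$ ranges over all $n'$ inputs, and $G,u,C,J,\lambda,z,\beta$ refer to the student. The labels of unlabeled inputs are used only in the analysis. Let $P=\{(i,j):j\in B_a\text{ for some }a\text{ with }y_a=i\}$.

**Proposition D.1** (recovery). *Let $\ell^{50}N\le n'\le kN$. Let $W_i\subset\mathcal V_i$ be sets of size at most $4\ell^{16}N$, determined by the labels, the prominent sets and randomness independent of the data. W.h.p. the following holds.*

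*Suppose $\hat\beta\ge0$ is supported on $P\cup\{(i,j):j\in W_i\}$ and has $\|\hat\beta\|_1\le N^3$. Suppose the teacher has weights $\bar\beta\ge0$ with $\|\bar\beta_i-\hat\beta_i\|_1\le\varepsilon$ for all $i$. Suppose also that $1\le\tau\le N$ and that all target probabilities in (4.1) are at least $N^{-2}$. Then standard training returns weights with*

$$\sum_{(i,j)\notin P}|\beta_{ij}-\hat\beta_{ij}|\le N^{-7}.$$

*Proof.* Put $c_{ij}=1/G_{ij}\in[1/(2\ell),1]$. Lemma A.1 gives $z_{ij}<c_{ij}$.

**Step 1: the soft labels are matched.** The loss $\mathcal L$ is convex in $\beta$ and vanishes at $\bar\beta$. We have $\dot z=-3\sigma\nabla_\beta\mathcal L$. The function $\Psi=\frac\sigma2\sum([w_{irj}]^+)^2$ satisfies $\dot\Psi=\langle\beta,\dot z\rangle$. Hence

$$\frac d{dt}\big(\Psi-\langle\bar\beta,z\rangle\big)=-3\sigma\langle\beta-\bar\beta,\nabla_\beta\mathcal L\rangle\le-3\sigma\mathcal L.$$

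The quantity being differentiated starts at most $1$ and stays at least $-\|\bar\beta\|_1\ge-2N^3$. Since $\mathcal L$ never increases, $\mathcal L(T)\le N^{-37}$.

Each input therefore has KL divergence at most $N^{-35}$. By Pinsker's inequality, each student probability is within $N^{-17}$ of its target, which is a relative error of at most $N^{-15}$. Taking logarithms gives numbers $\phi_a$ with $|F_i(x_a)-\bar F_i(x_a)-\phi_a|\le2N^{-14}$ for all $i$.

Form $\beta'$ from $\hat\beta$ as follows. For each $a$, move all the weight that logit $y_a$ puts on $B_a$ onto a feature of $B_a$ attaining $u_{y_aa}$. By Lemma A.2(a), this changes no output on the $n'$ inputs. With $h=\beta-\beta'$ and $\eta=N^{-13}$,

$$|\langle h_i,x_a\rangle-\phi_a|\le\eta\qquad\text{for all }i,a.\tag{D.1}$$

Suppose an array $\lambda$ has entries at most $1$ and $\sum_i\lambda_{ia}=0$ for every $a$. Then $\sum_i|\lambda_{ia}|\le2k$, so its associated $z$ satisfies

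$$|\langle z,h\rangle|\le2kn'\eta\le2N^{-10}.\tag{D.2}$$

The student's $\lambda$ is such an array, by (A.3) and the shift invariance of softmax.

**Step 2: the weighted $\ell_1$ norm is nearly minimal.** By (A.1), every positive weight satisfies $c_{ij}-z_{ij}\le\sigma/w_{irj}$. Hölder's inequality gives

$$\langle c-z,\beta\rangle\le\sigma\sum([w_{irj}]^+)^2\le\sigma(kdm)^{1/3}\|\beta\|_1^{2/3}\le N^{-12}\|\beta\|_1^{2/3}.$$

Using (D.2) and $\langle z,\beta'\rangle\le\langle c,\beta'\rangle$,

$$\langle c,\beta\rangle\le N^{-12}\|\beta\|_1^{2/3}+2N^{-10}+\langle c,\beta'\rangle.$$

This first implies $\|\beta\|_1\le N^4$, and then $\langle c,h\rangle\le2N^{-9}$.

**Step 3: the error on a small set controls the rest.** Let $U_i=W_i\cup(J_i\cap\mathcal V_i)$ and $U=\{(i,j):j\in U_i\}$. Let $O$ be the set of pairs outside $U\cup P$. Define

$$\lambda^0_{y_aa}=\frac1{u_{y_aa}},\qquad\lambda^0_{ia}=-\frac1{(k-1)\,u_{y_aa}}\quad(i\ne y_a),$$

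and let $z^0_{ij}=\sum_a\lambda^0_{ia}x_{aj}$. Step 2 and (D.2) give $\langle c-z^0,h\rangle\le3N^{-9}$. We split this inner product into three parts.

- On $P$, we have $c-z^0\ge0$. It vanishes at the features that received weight in $\beta'$, and $h\ge0$ elsewhere on $P$. The contribution is nonnegative.
- On $O$, we have $h=\beta\ge0$. Lemma A.4(b), applied to $\lambda^0$, gives $c-z^0\ge\delta/(2\ell)$.
- On $U$, Lemma A.2(c) gives $|c-z^0|\le2$.

Consequently,

$$\|h_O\|_1\le4\ell^4\|h_U\|_1+N^{-8}.\tag{D.3}$$

**Step 4: dark knowledge controls the small set.** Put $\Delta=n'p\ge\ell^{25}$ and $\nu=5\ell^{-9}$. Then $|U_i|\,p\le\nu$ and $\nu\Gamma\Delta\ge5\ell^4$. Say that input $a$ *touches* class $i$ if $y_a\ne i$ and $x_a$ contains a view of $U_i$.

The sets $U_i$ are independent of the faint features. Given these sets, the touching events are independent and each has probability at most $\nu$. Chernoff bounds and Lemma A.2 give the following w.h.p.

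1. Each $j\in U_i$ is the only member of $U_i$ in at least $\Delta/2$ inputs touching $i$. (The expected number is at least $0.8\Delta$.)
2. Each input touches at most $3\nu k$ classes.
3. For $j\notin U_i$, we have $\sum_{a\text{ touching }i}x_{aj}\le2+3\nu\Gamma\Delta\le4\nu\Gamma\Delta$. (The expected number of such inputs where $j$ has strength $\Gamma$ is at most $\nu\Delta$. Its other occurrences contribute at most $2$.)
4. Every feature has $\sum_ax_{aj}\le3\Gamma\Delta$.

Suppose $a$ touches $i$, and let $i'\notin\{i,y_a\}$. Subtracting two instances of (D.1) gives

$$\Big|\sum_{j\in U_i}h_{ij}x_{aj}\Big|\le\sum_{j\notin U_i}|h_{ij}|x_{aj}+\sum_j|h_{i'j}|x_{aj}+2\eta.$$

No pair of $P$ contributes here, because $i,i'\ne y_a$.

Average this inequality over the $k-2$ choices of $i'$. Then sum over all $i$ and all $a$ touching $i$. Use property 1 on the left, property 3 for the first term on the right, and properties 2 and 4 for the second. With $Y=\|h_U\|_1+\|h_O\|_1$, we obtain

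$$\frac{\Gamma\Delta}2\|h_U\|_1\le4\nu\Gamma\Delta\,Y+\frac{3\nu k}{k-2}\cdot3\Gamma\Delta\,Y+2kn'\eta.$$

Thus $\|h_U\|_1\le30\nu Y+N^{-9}$. Combining this with (D.3) gives $Y\le750\,\ell^{-5}Y+2N^{-8}$, so $Y\le N^{-7}$. Finally, $\beta'=\hat\beta$ outside $P$. ∎

**Proof of Theorem 3.** Apply Proposition D.1 to the sets $W_i$ and the weights $\hat\beta$ of Appendix C. The size bound on $W_i$ is in (C.3), and $\|\hat\beta\|_1\le n\ell^{11}\le N^3$. By Step 1 of Appendix C, the teacher's logits lie in $[0,\tau]$. All target probabilities are therefore at least $1/(ek)\ge N^{-2}$.

A test input avoids all $n'$ sets $B_a$ except with probability $2N^{-6}$. On such an input, each student logit is within $N^{-7}+\varepsilon$ of the ensemble's. The ensemble has margin at least $1/N$ except with probability $N^{-5}$. So the student's error is at most $N^{-4}$.

If $K\le k/\ell^{37}$, then $n\ge\ell^{50}N$, and $n'=n$ is allowed. ∎

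**Remark D.2** (label smoothing). Smoothed labels $(1-\alpha)e_y+\frac\alpha k\mathbf 1$, with $1/N\le\alpha\le1/2$, are the soft labels at $\tau=1$ of a teacher that uses one feature of each $B_a$ and no views. Apply Proposition D.1 with $W_i=\emptyset$. For $\ell^{50}N\le n'\le kN$, standard training on smoothed labels puts total weight at most $N^{-7}$ on the views. The views that the student learns in Theorem 3 thus come from the information in the wrong-class probabilities. This remark bounds weights only, since label smoothing is not a hard-label run and Theorem 1 does not apply to it.
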